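# A Short Proof of the Approximation Scheme for Multi-Constrained QoS Routing

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a directed network with $n$ vertices, $m$ edges and a constant number $K\ge2$ of nonnegative additive edge weights. Xue, Zhang, Tang and Thulasiraman showed that, if the first constraint can be met, then a path meeting it and approximating the other $K-1$ within $1+\epsilon$ of the optimum can be found in $O(mn\log\log\log n+m(n/\epsilon)^{K-1})$ time. We give a shorter proof under the same conventions (unit-cost arithmetic and $\log m=O(\log n)$). Earlier proofs estimate the optimum within a factor $n$ from a bottleneck edge, and then need a separate phase to make the factor polylogarithmic. We replace the largest edge cost of a path by the $r$th largest of its quotients $\mathrm{cost}(e)/j$. This quantity is minimized exactly by an ordinary binary search and gives the polylogarithmic estimate directly, so the separate phase is not needed.

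**Index Terms—** QoS routing, restricted shortest path, approximation schemes, bottleneck paths.

## 1. INTRODUCTION

A Quality-of-Service (QoS) route must respect budgets on several additive quantities, such as delay and cost. With two or more budgets the problem is NP-hard, and it is customary to enforce one budget and approximate the rest. This optimization problem is called OMCP. Its two-weight case is the delay-constrained least-cost path problem (DCLC).

Once the optimal value is known within a constant factor, rounding and dynamic programming give a $(1+\epsilon)$-approximation. The work lies in obtaining that estimate quickly. Improving on Hassin [9], Lorenz and Raz [12] solved DCLC in $O(mn\log\log n+mn/\epsilon)$ time. They compute a factor-$n$ estimate from a bottleneck edge, and they turn a factor-$\rho$ estimate into a constant-factor one with $O(\log\log\rho)$ tests of $O(mn)$ time each.

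Xue, Zhang, Tang and Thulasiraman [14] inserted a phase between these two steps. It uses a second, coarser approximate test and a recurrence on upper and lower bounds to reach $\rho=O(\log^2n)$. This gives $O(mn\log\log\log n+mn/\epsilon)$ time for DCLC and, after a further search, their main theorem on OMCP [14, Theorem 5.3].

The simplest earlier proof of the DCLC bound that we know is Holzmüller's [10]. He keeps the bottleneck step and makes the middle phase a linear search over scales. Its analysis needs a lemma on the quality of the stopping scale, a lemma on the geometric growth of the rounded optima, a bound on the number of scales, and a summation of running times [10, Lemmas 12–14 and Theorem 15].

Faster algorithms are known in related settings. Time $O(mn/\epsilon)$ is possible on acyclic graphs [5], and on planar or sufficiently dense graphs [10]. The algorithms of Ashvinkumar, Bernstein and Karczmarz [2] and the near-linear algorithm of Ashvinkumar [1] relax every constraint, so their guarantees do not imply the theorem considered here.

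Our contributions are the following. (1) We show that no middle phase is needed. The bottleneck step of [12] is the case $r=1$ of a computation that gives a factor-$(1+n/r)$ estimate in $O(mr\log^2n)$ time, and we take $r\approx n/\log^2n$. This computation uses no earlier estimate, no approximate test and no amortization. Its guarantee is one counting inequality. (2) From it we derive the approximation theorems of [14] for every constant $K\ge2$ and every $\epsilon>0$. The OMCP scheme performs two searches, against four in [14]; for DCLC alone, [10] performs three. We use only sorting and textbook shortest path algorithms without proof.

Several ideas are borrowed. Buying a polylogarithmic estimate with small dynamic programs that allow zero weights is the idea of [14]. The $r$th largest quotient is the divisor of the Jefferson–D'Hondt apportionment method, and Lemma 4.1 is a familiar estimate in that subject (see [3], and [4], [13] for algorithms). Minimizing an $r$th largest value by bisection follows Gorski and Ruzika [8]. What we add is the use of this divisor as the bottleneck of a path.

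Section 2 states the problems, and Section 3 proves two standard tools. Section 4 contains the new estimate and the scheme for DCLC. Section 5 proves the main theorem, Section 6 records the decision version, and Section 7 concludes.

## 2. DEFINITIONS AND NOTATIONS

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, and let $s\ne t$ be two of its vertices. Paths in $G$ are simple, so a path $\pi$ has $|\pi|<n$ edges. For a scalar or vector function $g$ on $E$, put $g(\pi)=\sum_{e\in\pi}g(e)$. For a nonnegative vector $z$, let $\|z\|$ be its largest coordinate.

**Definition 2.1 (OMCP).** INSTANCE: $G,s,t$, real edge weights $\omega_1,\dots,\omega_K\ge0$, and budgets $W_1,\dots,W_K>0$. PROBLEM: Among the $s$–$t$ paths with $\omega_1(\pi)\le W_1$, minimize $\max_{2\le k\le K}\omega_k(\pi)/W_k$.

**Definition 2.2 (DCLC).** INSTANCE: $G,s,t$, real edge delays $\delta\ge0$ and costs $\kappa\ge0$, and a budget $D>0$. PROBLEM: Among the $s$–$t$ paths with $\delta(\pi)\le D$, minimize $\kappa(\pi)$.

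For OMCP we write $\delta=\omega_1$, $D=W_1$ and
$$w(e)=\bigl(\omega_2(e)/W_2,\dots,\omega_K(e)/W_K\bigr).$$
An $s$–$t$ path is *admissible* if $\delta(\pi)\le D$. For nonnegative $g$, define
$$\mathrm{opt}(g)=\min\{\|g(\pi)\|:\pi\text{ admissible}\}.$$
The two problems have optimal values $\mathrm{opt}(w)$ and $\mathrm{opt}(\kappa)$. A *$\beta$-approximation* is an admissible path whose value is at most $\beta$ times the optimum.

We keep the conventions of [14]. The integer $K\ge2$ is a constant, $\log m=O(\log n)$, and arithmetic operations, including the floor, take unit time. An admissible path is assumed to exist, which one run of Dijkstra's algorithm checks. We discard isolated vertices, so $n\le2m$. Logarithms have base 2, and $\log\log\log n$ is read as 1 for $n<16$.

## 3. AN EXACT ALGORITHM AND ROUNDING

Both tools in this section are standard [9], [11], [12]. Throughout, the dimension $d$ is $1$ or $K-1$.

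### A. Integer Weights

**Lemma 3.1.** Let $a:E\to\mathbb Z_{\ge0}^d$, let $L\ge0$ be an integer, and put $N=m(L+1)^d$. There is a procedure $\mathrm{Exact}(a,L)$ that returns an admissible path minimizing $\|a(\pi)\|$ if $\mathrm{opt}(a)\le L$, and fails otherwise. It takes $O(N\log(2N))$ time, and $O(N)$ time if all entries of $a$ are positive.

PROOF. Form a graph on $V\times\{0,\dots,L\}^d$. For each edge $e=(u,v)$, include an arc of length $\delta(e)$ from $(u,z)$ to $(v,z+a(e))$ whenever both ends exist. This graph has size $O(N)$. Its walks from $(s,0)$ to $(t,z)$ correspond to the $s$–$t$ walks in $G$ of $a$-weight $z$, with length equal to delay.

Compute shortest paths from $(s,0)$. Among the vertices $(t,z)$ at distance at most $D$, choose one with least $\|z\|$, and fail if there is none. Return the corresponding walk in $G$ with its cycles erased. Erasing cycles increases no weight, so the result is admissible and has $a$-weight at most $z$. Conversely, every admissible $\pi$ with $\|a(\pi)\|\le L$ makes $(t,a(\pi))$ a candidate. This proves correctness.

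Dijkstra's algorithm with a binary heap gives the first time bound. If $a$ is positive, the graph is acyclic, and shortest paths take linear time. ∎

### B. Real Weights

For $g:E\to\mathbb R_{\ge0}^d$ and a unit $x>0$, put $a(e)=\lfloor g(e)/x\rfloor+1$ in every coordinate. Summing along a path gives
$$\|g(\pi)\|\le x\|a(\pi)\|\le\|g(\pi)\|+|\pi|x. \tag{3.1}$$
For an integer $L\ge1$, let $\mathrm{Round}(g,x,L)$ denote the call $\mathrm{Exact}(a,L)$. Since $a$ is positive, it takes $O(mL^d)$ time.

**Lemma 3.2.** $\mathrm{Round}(g,x,L)$ returns a path whenever $\mathrm{opt}(g)\le(L-n)x$. Any path $\pi$ that it returns is admissible and satisfies
$$\|g(\pi)\|\le\min\{Lx,\ \mathrm{opt}(g)+nx\}.$$

PROOF. Applying (3.1) to an optimal path for $g$ gives $x\cdot\mathrm{opt}(a)\le\mathrm{opt}(g)+nx$, which proves the first claim. A returned path has $\|g(\pi)\|\le x\|a(\pi)\|=x\cdot\mathrm{opt}(a)$, where $\mathrm{opt}(a)\le L$. This proves the second. ∎

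## 4. A SIMPLER APPROXIMATION SCHEME FOR DCLC

### A. The Quotient Bottleneck

Fix an integer $r$ with $1\le r\le n$. The *quotients* of an edge $e$ are the $r$ numbers
$$\kappa(e)\ \ge\ \kappa(e)/2\ \ge\ \cdots\ \ge\ \kappa(e)/r.$$
For an $s$–$t$ path $\pi$, let $\lambda(\pi)$ be the $r$th largest of the $r|\pi|$ quotients of its edges, counted with multiplicity. Let $\lambda^*$ be the minimum of $\lambda(\pi)$ over admissible paths.

For $r=1$, $\lambda(\pi)$ is the largest edge cost on $\pi$. For $r=3$ and edge costs $9,4,1$, the largest quotients are $9,\ 4.5,\ 4$, so $\lambda(\pi)=4$.

**Lemma 4.1.** Every $s$–$t$ path satisfies $r\lambda(\pi)\le\kappa(\pi)\le(r+n)\lambda(\pi)$. Hence
$$r\lambda^*\le\mathrm{opt}(\kappa)\le(r+n)\lambda^*. \tag{4.1}$$

PROOF. Mark the $r$ largest quotients on $\pi$, breaking ties in favor of smaller denominators. Each edge $e$ then has its first $j_e\ge0$ quotients marked, and $\sum_{e\in\pi}j_e=r$. Marked quotients are at least $\lambda(\pi)$, and unmarked ones are at most $\lambda(\pi)$. Therefore
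$$j_e\,\lambda(\pi)\le\kappa(e)\le(j_e+1)\,\lambda(\pi).$$
(If $j_e=0$, the left inequality is trivial. If $j_e=r$, the right one holds because $\lambda(\pi)=\kappa(e)/r$.) Sum over the fewer than $n$ edges of $\pi$. Taking minima over admissible paths gives (4.1). ∎

**Lemma 4.2.** The value $\lambda^*$ and an admissible path attaining it can be computed in $O(mr\log^2n)$ time.

PROOF. Let $b_x(e)$ be the number of quotients of $e$ that exceed $x$. Then $\lambda(\pi)\le x$ if and only if $b_x(\pi)\le r-1$. So $\mathrm{Exact}(b_x,r-1)$ succeeds exactly when $x\ge\lambda^*$, and it then returns a path with $\lambda(\pi)\le x$.

The number $\lambda^*$ is one of the $mr$ quotients in $G$. Sort them, and find the least successful $x$ by binary search. Sorting takes $O(mr\log n)$ time. So does each of the $O(\log n)$ probes, by Lemma 3.1. ∎

### B. The Scheme

**Algorithm 1** (DCLC with accuracy $\epsilon$)

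1. Set $r:=\lceil n/\log^2n\rceil$, and compute $\lambda^*$ and its path by Lemma 4.2. If $\lambda^*=0$, output that path and stop.
2. Write $B_i=2^ir\lambda^*$. Set $\ell:=0$ and $h:=\lceil\log(1+n/r)\rceil$.
3. While $h-\ell>1$, let $i:=\lfloor(\ell+h)/2\rfloor$ and call $\mathrm{Round}(\kappa,B_i/n,2n)$. Set $h:=i$ if it succeeds, and $\ell:=i$ if it fails.
4. Output $\mathrm{Round}(\kappa,\ \epsilon B_\ell/n,\ \lceil4n/\epsilon\rceil+n)$.

After line 1, only $O(\log\log n)$ binary orders of magnitude remain possible for the optimum. Lines 2–3 bisect them, and line 4 rounds at the scale found. These last three lines are the method of Lorenz and Raz [12], with the search carried out on exponents as in [10].

**Theorem 4.1** ([14, Theorem 4.1]). For every $\epsilon>0$, Algorithm 1 returns a $(1+\epsilon)$-approximation of DCLC in $O(mn\log\log\log n+mn/\epsilon)$ time.

PROOF. If $\lambda^*=0$, the path of line 1 has cost zero by Lemma 4.1. Otherwise, we claim that line 3 maintains
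$$B_\ell\le\mathrm{opt}(\kappa)\le2B_h.$$
This holds initially by (4.1). By Lemma 3.2, success at $i$ implies $\mathrm{opt}(\kappa)\le2B_i$, and failure implies $\mathrm{opt}(\kappa)>B_i$. The claim follows.

The loop ends with $h=\ell+1$, so $B_\ell\le\mathrm{opt}(\kappa)\le4B_\ell$. By Lemma 3.2, line 4 returns an admissible path of cost at most $\mathrm{opt}(\kappa)+\epsilon B_\ell\le(1+\epsilon)\,\mathrm{opt}(\kappa)$.

Line 1 takes $O(mr\log^2n)=O(mn)$ time. Since $n/r\le\log^2n$, the initial $h$ is $O(\log\log n)$. Line 3 therefore makes $O(\log\log\log n)$ calls of $O(mn)$ time each. Line 4 takes $O(mn/\epsilon+mn)$ time. ∎

## 5. APPROXIMATION SCHEMES FOR OMCP

As in [14], we merge the last $K-1$ weights into one cost. Put $q=K-1$, and let $\kappa(e)$ be the sum of the $q$ coordinates of $w(e)$. Every path satisfies
$$\|w(\pi)\|\le\kappa(\pi)\le q\|w(\pi)\|. \tag{5.1}$$

**Theorem 5.1** ([14, Theorem 5.2]). For every $\epsilon>0$, a $(1+\epsilon)(K-1)$-approximation of OMCP can be found in $O(mn\log\log\log n+mn/\epsilon)$ time.

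PROOF. Run Algorithm 1 on $\kappa$. By (5.1), its output satisfies
$$\|w(\pi)\|\le\kappa(\pi)\le(1+\epsilon)\,\mathrm{opt}(\kappa)\le(1+\epsilon)\,q\,\mathrm{opt}(w).\qquad∎$$

Since $q$ is a constant, this already locates $\mathrm{opt}(w)$ within a constant factor. One more call of Round completes the scheme.

**Algorithm 2** (OMCP with accuracy $\epsilon$)

1. Compute a $2q$-approximation $p$ by Theorem 5.1 with accuracy 1. Set $U:=\|w(p)\|$.
2. If $U=0$ or $\epsilon\ge2q$, output $p$ and stop.
3. Output $\mathrm{Round}(w,x,L)$, where $x:=\epsilon U/(2qn)$ and $L:=\lceil2qn/\epsilon\rceil+n$.

**Theorem 5.2** (the main theorem, [14, Theorem 5.3]). Under the conventions of Section 2, for every constant $K\ge2$ and every $\epsilon>0$, Algorithm 2 returns a $(1+\epsilon)$-approximation of OMCP in time
$$O\bigl(mn\log\log\log n+m(n/\epsilon)^{K-1}\bigr).$$

PROOF. Line 1 takes $O(mn\log\log\log n)$ time and gives $\mathrm{opt}(w)\le U\le2q\,\mathrm{opt}(w)$. A path output in line 2 is therefore a $(1+\epsilon)$-approximation.

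In line 3 we have $(L-n)x\ge U\ge\mathrm{opt}(w)$. By Lemma 3.2, the call returns an admissible path with
$$\|w(\pi)\|\le\mathrm{opt}(w)+\frac{\epsilon U}{2q}\le(1+\epsilon)\,\mathrm{opt}(w).$$
Here $\epsilon<2q$, so $L=O(n/\epsilon)$ and the call takes $O(m(n/\epsilon)^{K-1})$ time. ∎

## 6. THE DECISION VERSION

The remaining result of [14] needs no estimate of the optimum, and it is not used above. We include it for completeness. The argument is that of [14], which takes the doubling from Goel et al. [7], and we claim no simplification of it.

**Theorem 6.1** ([14, Theorem 6.1]). Let $0<\epsilon<1$. In $O(m(n/\epsilon)^{K-1})$ time one can either find an admissible path with $\|w(\pi)\|\le1$, or certify that no admissible path has $\|w(\pi)\|\le1-\epsilon$. If an admissible $H$-edge path with $\|w(\pi)\|\le1-\epsilon$ exists, the first outcome occurs within $O(m(H/\epsilon)^{K-1})$ time.

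PROOF. Call $\mathrm{Round}(w,\epsilon/J,\lfloor J/\epsilon\rfloor)$ for $J=1,2,4,\dots$. Stop at the first success, or after the first call with $J\ge n$. By Lemma 3.2, a returned path has $\|w(\pi)\|\le1$.

Suppose that $\pi$ is an admissible $H$-edge path with $\|w(\pi)\|\le1-\epsilon$, and that $J\ge H$. By (3.1), the integer $\|a(\pi)\|$ is at most $(1-\epsilon)J/\epsilon+H\le J/\epsilon$, so the call succeeds. Thus the last $J$ is less than $2H$ in this case, and it is always less than $2n$. The time bounds $O(m(J/\epsilon)^{K-1})$ form a geometric series. ∎

## 7. CONCLUSIONS

The bounds of Xue, Zhang, Tang and Thulasiraman follow from the scheme of Lorenz and Raz once the bottleneck of a path is taken to be its $r$th largest quotient. Lemmas 4.1 and 4.2 replace both the initial bound and the middle phase of the earlier proofs. Everything else is rounding and textbook shortest paths [6]. The running times are unchanged, and we do not settle Holzmüller's question [10] of whether DCLC admits an $O(mn/\epsilon)$ scheme on all directed graphs.
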